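# Polynomial-size exact linearization for well-connected binary quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider binary quadratic problems with disjoint assignment constraints, non-negative objective coefficients, and arbitrary side constraints given by a Boolean formula. The quadratic coefficients define a weighted graph on the assignment constraints. For each fixed $r$ we construct a linearization of polynomial size, independent of the objective, whose continuous relaxation is exact whenever the optimal value is at most the weight of a minimum $r$-cut of this graph. In particular, it is exact when the optimal value is at most $r/2$ times the edge connectivity. The degree of the polynomial must grow with $r$. For $r\ge40$, the Reformulation-Linearization Technique needs logarithmically many levels to give the same guarantee. If variables absent from the objective are left out of the graph, the smallest size giving the guarantee becomes $n^{\Theta(\log n)}$ (for $n$ unconstrained binary variables and fixed $r\ge 40$). We give applications to quadratic optimization with coefficients of either sign and to constrained graph partitioning.

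**Keywords:** binary quadratic problem – linearization – extended formulation – edge connectivity – graph partitioning.

## 1 Introduction

A linearization of a Binary Quadratic Problem (BQP) is judged by its size and by the bound obtained from its continuous relaxation. For BQPs with assignment constraints, the compact linearization of (Liberti, 2007) improves on the usual one (Fortet, 1960) in tightness, and often in the number of constraints. It extends a formulation of (Frieze and Yadegar, 1983), and its validity conditions were corrected in (Mallach, 2018). Its relaxation can still be very weak: on balanced graph partitioning the bound is zero.

This raises the question of how much can be gained while keeping the size polynomial. No Linear Program (LP) of polynomial size is exact for all objectives (Fiorini et al., 2015). Restricting to a polynomially solvable class does not settle the matter, as the matching problem shows (Rothvoss, 2017). On the positive side, there are polynomial formulations for minimum cuts and Steiner cuts (Carr et al., 2009; Conforti and Kaibel, 2022). There are also polynomial relaxations implying all valid inequalities of bounded pitch for covering problems (Bienstock and Zuckerberg, 2004), and of bounded pitch or notch for sets described by suitable small Boolean formulas (Fiorini et al., 2021). Those results need a bounded number of the smallest non-zero coefficients to add up to the right-hand side.

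In this paper we replace the smallest coefficient by the edge connectivity of the objective, which can be arbitrarily larger. Consider a BQP with $n$ disjoint assignment constraints of $k$ variables each, and side constraints given by a formula of size $s$. We construct one LP, of size $s^{O(r^2)}(nk)^{O(r^3\log r)}$, whose bound for every non-negative objective is at least
$$\min\{\text{optimal value},\ \text{weight of a minimum } r\text{-cut of the coupling graph}\}.$$
The coupling graph, defined in Section 2, measures how strongly the objective ties the choice in one assignment constraint to the choice in another. No submodularity or sparsity is assumed. In graph partitioning the coupling graph is the input graph. In quadratic optimization over $\pm1$ variables it is, up to a factor 2, the graph of absolute values of the coefficients.

The closest structural results concern near-minimum cuts. A connected graph has polynomially many cuts within a constant factor of the minimum (Karger and Stein, 1996), and each is the unique minimum cut for a bounded set of terminals (Beideman et al., 2022). These facts lead to enumeration algorithms, but the list to be enumerated depends on the objective. Our contribution is a single LP serving all these objectives at once.

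The difference is real. We show that no fixed level of the Reformulation-Linearization Technique (RLT) (Sherali and Adams, 1990) gives our guarantee for $r=40$. We also show that no LP of polynomial size gives it if variables which do not occur in the objective are ignored, although such variables are harmless to an algorithm. Our formulation uses the fact that every variable is coupled to the others, through disjunctions on parities of large sets of variables.

Section 2 states the problem and recalls the compact linearization. Section 3 constructs the new linearization and bounds its size and strength. Section 4 contains the lower bounds, and Section 5 the applications.

We use the following conventions: (a) $v(P)$ is the optimal value of problem $P$, and is $+\infty$ if $P$ is infeasible; (b) a formulation of a polytope is a linear system, possibly with additional variables, that projects onto it; (c) upper bounds on size count variables and constraints, while lower bounds hold for the number of inequalities alone; (d) logarithms are in base 2, and $[k]=\{1,\dots,k\}$.

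## 2 Compact linearization

Let $V$ be a set of $n$ vertices, let $k\ge2$, and let $N=V\times[k]$. The binary variable $x_{vh}$ is 1 if vertex $v$ receives label $h$. The problem $P$ is
$$\begin{aligned}
\min\quad & f(x,w)=\sum_{v,h}a_{vh}x_{vh}+\sum_{\{u,v\}}\sum_{h,l}b_{uhvl}\,w_{uhvl}\\
\text{s.t.}\quad & \textstyle\sum_h x_{vh}=1 && \forall v\in V\\
& w_{uhvl}=x_{uh}x_{vl} && \forall u\ne v,\ h,l\in[k]\\
& \varphi(x)\text{ is true},\quad x\in\{0,1\}^N .
\end{aligned}$$
We identify the indices $uhvl$ and $vluh$.

We assume $a,b\ge0$ and call such an $f$ a *non-negative objective*. Any quadratic objective takes this form after a constant is added, and all our hypotheses refer to this form.

The formula $\varphi$ is built from $s\ge1$ occurrences of variables or negated variables by binary conjunctions and disjunctions. Polynomially many linear or quadratic constraints, with integer coefficients of polynomial length, can be written with $s$ polynomial, because iterated addition and comparison have circuits of logarithmic depth (Wegener, 1987). Thus $\varphi$ may contain cardinality, knapsack or further assignment constraints.

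Multiplying each assignment constraint by the variables of the other vertices gives the compact linearization. Its relaxation, without side constraints, is the polytope $R$ defined by
$$\sum_h x_{vh}=1,\qquad \sum_h w_{uhvl}=x_{vl}\quad(\forall u\ne v,\ l\in[k]),\qquad x,w\ge0. \tag{1}$$
On $R$ we have $x_{vl}-w_{uhvl}\le\sum_{h'\ne h}x_{uh'}$, that is,
$$w_{uhvl}\ge x_{uh}+x_{vl}-1. \tag{2}$$

The *coupling graph* of $f$ is the complete graph on $V$ with weights
$$c_{uv}=\max_{\pi}\ \min\{b_{uhvl}\mid l\ne\pi(h)\},$$
where $\pi$ ranges over the permutations of $[k]$. Fix maximizers $\pi_{uv}$, with $\pi_{vu}=\pi_{uv}^{-1}$. A labelling $\sigma:V\to[k]$ *breaks* $\{u,v\}$ if $\sigma(v)\ne\pi_{uv}(\sigma(u))$, and it then pays at least $c_{uv}$ on that pair.

For $U\subseteq V$, let $c(U)$ be the weight of the edges leaving $U$. For $2\le r\le n$, let $\kappa_r(f)$ be the least total weight of the edges between different parts of a partition of $V$ into $r$ non-empty parts. Summing over the parts gives
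$$\kappa_r(f)\ge\frac r2\min_{\emptyset\ne U\subsetneq V}c(U). \tag{3}$$

## 3 Disjunctive linearization

**Theorem 1.** *Given $n$, $k$, $\varphi$ and $2\le r\le n$, one can construct deterministically a formulation of a polytope $Q_r\subseteq R$, with size and construction time $s^{O(r^2)}(nk)^{O(r^3\log r)}$, such that $Q_r$ contains all feasible points of $P$ and, for every non-negative objective $f$,*
$$\min_{Q_r}f\ \ge\ \min\{v(P),\kappa_r(f)\}. \tag{4}$$
*In particular, $\min_{Q_r}f=v(P)$ whenever $v(P)\le\kappa_r(f)$.*

With $x$ required to be binary, $Q_r$ is an exact reformulation of $P$ for all objectives. Indeed, (1) determines $w$ from a binary $x$. If a labelling $\sigma$ is infeasible, put $a_{vh}=1$ for $h\ne\sigma(v)$, put $b_{uhvl}=1$ for $h-\sigma(u)\not\equiv l-\sigma(v)\pmod k$, and set the other coefficients to zero. Then $\sigma$ has cost 0 while the right-hand side of (4) is at least 1, so $\sigma$ is excluded.

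The rest of this section proves the theorem. Let $L=\lceil\log(nk)\rceil$.

### 3.1 Protocols and formulations

We describe the formulation by a game between two players. The *prover* knows $f$ and wants to establish a lower bound. The *responder* claims to hold a feasible $x$. There are four kinds of moves.

1. *Message.* The prover selects one of finitely many options.
2. *Parity question.* For a given $M\subseteq N$, the responder states $x(M)=\sum_{i\in M}x_i \bmod 2$. If $M=\{i\}$, this *reveals* $x_i$.
3. *Label question.* The prover selects a vertex $v$ and the responder selects its label. This reveals $x_{v1},\dots,x_{vk}$.
4. *Walk in $\varphi$.* Starting at the root of $\varphi$, the prover selects a child at each conjunction and the responder at each disjunction. The literal reached is declared true, which reveals its variable.

A *protocol* specifies the next move, including the set $M$ of a parity question, as a function of the previous moves. It does not depend on $f$. A play is *consistent* if all stated parities and revealed values agree with some $\xi\in\{0,1\}^N$. This can be tested by Gaussian elimination modulo 2.

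The plays form a tree. Attach the empty set to each inconsistent leaf. Attach to each consistent leaf the face of $R$ on which the revealed variables take their revealed values. Going up the tree, take the intersection of the children's sets when the prover selects, and the convex hull of their union when the responder selects. Let $Q$ be the set at the root.

This is the operation of (Fiorini et al., 2021), which rests on (Balas, 1998). The walk in $\varphi$ is the game of (Karchmer and Wigderson, 1990).

**Lemma 1.** *The polytope $Q$ contains all feasible points of $P$. It has a formulation of size $O(n^2k^2)$ times the number of nodes of the tree. If the prover has a strategy under which $f\ge B$ holds on the face of every consistent leaf reached, then $f\ge B$ on $Q$.*

*Proof.* A responder who holds a feasible point can answer truthfully and select true subformulas. By induction from the leaves, this point belongs to the set of every node so reached.

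For the formulation, introduce a vector $(t,x,w)$ for each node, with $t=1$ at the root. At a prover node it equals the vector of each child. At a responder node it equals the sum of the children's vectors. At an inconsistent leaf it is zero. At a consistent leaf it satisfies the constraints of the face, with the constants multiplied by $t$. Since $R$ is bounded, induction shows that the possible vectors at a node form the cone over the set of that node.

For the last claim, induct along the prover's strategy. An inequality holds on an intersection if it holds on one member, and on the convex hull of a union if it holds on all members. □

### 3.2 Choice of the questions

Suppose that the prover has partitioned $N$ into $q$ linearly ordered *chains*, some possibly empty. Call a set *initial* if it meets every chain in an initial segment. She wants to reveal values with which at most one initial set agrees.

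Bisection on each chain takes about $L$ questions, and naming each of them takes $L$ bits. The resulting tree is not polynomial. The next lemma saves a factor $L$, using the fact that the chains cover $N$. It combines isolation by hashing (Valiant and Vazirani, 1986) with backtracking of the kind used in noisy search (Feige et al., 1994).

**Lemma 2.** *For $q\ge2$ there is a protocol, depending only on $N$ and $q$, with $O(qL\log q)$ one-bit messages and parity questions and the following property. For every partition of $N$ into $q$ chains, the prover can play so that, in every consistent play, at most one initial set agrees with the revealed values.*

*Proof.* We may assume that the answers are those of a vector $\xi\in\{0,1\}^N$. The prover first runs an unreliable search and then checks it.

*Windows.* She maintains nested sets $N=W_0\supset W_1\supset\cdots$, each consisting of one interval per chain. An element $i$ that leaves the window receives a prediction $y_i$, which never changes. It is 1 if $i$ leaves from the front of its interval and 0 if it leaves from the back. In an interval of length $p$, all but the first and last $\lfloor p/3\rfloor$ elements are called *central*. At least a third of the elements of a window are central.

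*Trials.* Identify $N$ with a subset of the field with $2^{3L+5}$ elements, whose elements we write as bit strings. Let $H$ be the set of affine maps of this field. For a uniform $g\in H$, the values $g(i)$ are uniform and pairwise independent.

A trial at a non-empty window $W_j$ uses one $g\in H$. Put $e=\lceil\log|W_j|\rceil+5$. Let $M^0$ be the set of $i\in N$ for which the first $e$ bits of $g(i)$ are zero. For $i\in M^0$ and $0\le t\le L$, let $M^t(i)$ be the set of $i'\in N$ for which $g(i')$ and $g(i)$ agree in their first $e+2t$ bits. The trial *succeeds* if some central $i\in W_j\cap M^0$ satisfies
$$M^t(i)\cap W_p=\{i\}\quad\text{whenever } 0\le t\le L,\ \ p\le j,\ \ |W_p|\le6\cdot2^t|W_j|. \tag{5}$$

Fix a central $i$ and condition on $i\in M^0$. Since the windows are nested, (5) fails with probability at most
$$\sum_{t\ge0}6\cdot2^t|W_j|\,2^{-e-2t}\le\frac{12}{32}<\frac12.$$
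At most one $i$ can satisfy (5), as the case $t=0$, $p=j$ shows. So a uniform $g$ succeeds with probability at least $\frac13|W_j|\cdot2^{-e}\cdot\frac12\ge\frac1{384}$.

*Search.* A failed trial changes nothing. A successful trial at $W_j$ is called step $j$. Write $i_j$ for its element and $M_j^t$ for $M^t(i_j)$. Define the *readings*
$$\beta_j^t=\xi(M_j^t)+y(M_j^t\setminus\{i_j\})\bmod2.$$
The predictions used here exist, because $M_j^0\cap W_j=\{i_j\}$.

The prover asks for the parity of $M_j^0$ and computes $\beta_j^0$. Let $p$ be the length of the interval containing $i_j$. She removes its first $\lfloor p/3\rfloor+1$ elements if $\beta_j^0=1$, and its last $\lfloor p/3\rfloor+1$ elements otherwise. This defines $W_{j+1}$.

The new interval has length less than $2p/3$, so the window is empty after at most $J=2qL$ steps. Also $|W_{j+1}|\ge\frac23|W_j|-1$, and therefore
$$|W_j|\le3|W_{j+1}|\quad\text{if }W_{j+1}\ne\emptyset. \tag{6}$$

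*Choice of the maps.* The prover announces in advance the maps for $T$ trials. They form a walk in an explicit regular graph of constant degree on $H$, whose non-trivial normalized eigenvalues have absolute value at most $1/768$. As $|H|$ is a square, a fixed power of the Margulis expander will do (Hoory et al., 2006). The announcement takes $O(L+T)$ bits.

We claim that, for some $T=O(J\log q)$, there is a walk which empties the window whatever the answers. The *record* of a search lists the successful trials, with the chain and the reading $\beta_j^0$ of each. It determines all the windows. Hence it determines, for each trial, the set of maps that would fail there, and this set has density at most $1-1/384$.

Fix a record of $T$ trials ending with a non-empty window. It has at least $T-1-2J$ pairs of consecutive failed trials. The normalized adjacency matrix, restricted to rows and columns in two sets of density at most $1-1/384$, has norm at most $1-1/384+1/768$. Any restriction has norm at most 1. So a random walk fails at all the prescribed trials with probability at most $(1-1/768)^{T-1-2J}$.

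There are at most $\sum_{j\le J}\binom Tj(2q)^j\le(6qT/J)^J$ records. For $T=\lceil CJ\log q\rceil$, with $C$ a large absolute constant, the product of these two bounds is less than 1. This proves the claim.

*Witnesses.* The *witnesses* of $W_p$ are, for each chain, the last step $j<p$ in that chain with $\beta_j^0=1$ and the last with $\beta_j^0=0$, when they exist. In that chain, each element outside $W_p$ predicted 1 is at or before the element $i_j$ of the first witness. Each one predicted 0 is at or after that of the second. Consequently:

(∗) An initial set with value $\beta_j^0$ at $i_j$, for every witness $j$ of $W_p$, agrees with $y$ outside $W_p$.

*Checking.* A *pass* for $W_p$ runs through the depths $t=1,\dots,L$. At depth $t$, for each witness $j$, the prover sends the next two bits of the image of $i_j$ under the map of step $j$. These specify $M_j^t$. She asks for its parity and announces whether $\beta_j^t=\beta_j^0$. The first pass is for the final, empty window.

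A pass is interrupted as soon as some $\beta_j^t\ne\beta_j^0$. In that case $D=M_j^{t-1}\setminus M_j^t$ satisfies $\xi(D)\ne y(D)$. Let $p'$ be the least index with $|W_{p'}|\le3\cdot2^t|W_j|$, and start a new pass for $W_{p'}$.

We have $p'\le j<p$, and (5) at depth $t-1$ gives $D\cap W_{p'}=\emptyset$. Since $D\ne\emptyset$ and $W_0=N$, we have $p'>0$. By (6) and the minimality of $p'$,
$$|W_{p'}|\ge\tfrac13|W_{p'-1}|>2^t|W_j|\ge2^t\max\{1,|W_p|\}.$$
No window has more than $2^L$ elements, so the depths reached by all interrupted passes sum to at most $L$. Hence some pass, say for $W_p$, is completed, and all passes together use $O(qL)$ moves.

By (5) applied to $W_0$, we have $M_j^L=\{i_j\}$. The completed pass therefore reveals $\xi_{i_j}=\beta_j^0$ for all witnesses of $W_p$. If no pass was interrupted, then $W_p=\emptyset$, and (∗) leaves at most one initial set.

Otherwise, the set $D$ from the last interruption is disjoint from $W_p$. The prover repeatedly halves $D$ in a fixed order of $N$, asks for the parity of one half, and indicates a half on which the parities of $\xi$ and $y$ differ. After $O(L)$ moves she reveals an element $i\notin W_p$ with $\xi_i\ne y_i$. By (∗), no initial set agrees with the revealed values.

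*Encoding.* The prover also announces the chain lengths at the start, and the record as the search proceeds. This takes $O(qL+T+J\log q)$ bits. The window sizes, the witnesses and every set asked about can then be computed in polynomial time from the previous moves, without knowledge of the chains. The protocol ends if a message is meaningless or the stated number of moves is reached. Neither event cuts short a consistent play of the strategy above. □

### 3.3 Compactness

The protocol defining $Q_r$ starts with $r-1$ label questions. It continues with $50r^2$ rounds, each consisting of:

1. the protocol of Lemma 2 with $q=5r$;
2. one walk in $\varphi$;
3. $10r$ label questions.

The number of leaves is at most
$$(nk)^{r-1}\left(2^{O(rL\log r)}\,s\,(nk)^{10r}\right)^{50r^2}=s^{O(r^2)}(nk)^{O(r^3\log r)}.$$
Every inner node has at least two children, and its children can be generated in polynomial time. By Lemma 1, all claims of Theorem 1 other than (4) follow.

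### 3.4 Relaxation strength

Fix $f$ and put $B=\min\{v(P),\kappa_r(f)\}$. Since $f\ge0$ on $R$, we may assume $B>0$. Put
$$\lambda=B/r,\qquad \eta=B/(25r^2).$$

We use the label-extended graph familiar from unique games. Its vertex set is $N$, and it joins $(u,h)$ to $(v,\pi_{uv}(h))$ by an edge of weight $c_{uv}$. Let $\delta(A)$ be the weight of the edges leaving $A\subseteq N$.

For $(x,w)\in R$ put $\omega_{uv}=\sum_{l\ne\pi_{uv}(h)}w_{uhvl}$, where the sum is over $h$ and $l$. By (1), writing $\pi=\pi_{uv}$,
$$x_{uh}-x_{v\pi(h)}=\sum_{l\ne\pi(h)}w_{uhvl}-\sum_{h'\ne h}w_{uh'v\pi(h)}.$$
Hence
$$|x_{uh}-x_{v\pi(h)}|\le\omega_{uv},\qquad\sum_h|x_{uh}-x_{v\pi(h)}|\le2\omega_{uv}, \tag{7}$$
and so
$$f(x,w)\ge\sum_{\{u,v\}}c_{uv}\omega_{uv}\ge\frac12\int_0^1\delta(\{i\mid x_i>t\})\,dt. \tag{8}$$

**Lemma 3.** *There is a set $V_0$ of at most $r-1$ vertices such that $c(U)\ge\lambda$ for every non-empty $U\subseteq V\setminus V_0$, and $\delta(Z)\ge\lambda$ for every non-empty $Z\subseteq(V\setminus V_0)\times[k]$.*

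*Proof.* Start from the partition $\{V\}$. Split a part in two whenever the weight between the two pieces is less than $\lambda$. We cannot reach $r$ parts, since $(r-1)\lambda<\kappa_r(f)$. Let $V_0$ contain one vertex of each final part.

A non-empty $U\subseteq V\setminus V_0$ splits some part, so $c(U)\ge\lambda$. If $U$ is the projection of $Z$ on $V$, each edge leaving $U$ has a copy leaving $Z$. □

The next inequality is a variant of the uncrossing lemmas in (Kamidoi et al., 2007; Chandrasekaran and Chekuri, 2022).

**Lemma 4.** *Let $\partial$ be the cut function of a graph with non-negative weights, and let $D_1,\dots,D_q$ be vertex sets. Let $Z_j$ consist of the vertices lying in $D_j$ only, and $\Lambda_t$ of those lying in at least $t$ of the sets. Then*
$$\sum_{j=1}^q\partial(Z_j)+\sum_{t=3}^q\partial(\Lambda_t)\le\sum_{j=1}^q\partial(D_j).$$

*Proof.* For an edge, let $X$ and $Y$ be the sets of indices $j$ for which $D_j$ contains its respective ends, with $|X|\le|Y|$. If $X=Y$, the edge is counted on neither side. Otherwise it is counted $|X\triangle Y|$ times on the right. On the left it is counted once for each singleton among $X,Y$, and a further $\max\{|Y|,2\}-\max\{|X|,2\}$ times. This total is 2 if $|X|=|Y|=1$, and at most $|Y|-|X|$ otherwise. □

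The prover uses her first label questions on $V_0$. At any later point of a consistent play, call $A\subseteq N$ *admissible* if its incidence vector agrees with all revealed values. Let $\mu$ be the minimum of $\delta$ over the admissible sets. It never decreases during a play. By (8), $f\ge\mu/2$ on the face of $R$ given by the revealed values.

**Lemma 5.** *Suppose $\mu<2B$, and let $\mathcal A$ be the family of admissible sets $A$ with $\delta(A)<\mu+\eta$. Then $N$ can be partitioned into $5r$ chains so that every member of $\mathcal A$ is initial.*

*Proof.* Write $i\preceq i'$ if every member of $\mathcal A$ containing $i'$ contains $i$. This is a preorder. Order equivalent elements arbitrarily among themselves. By Dilworth's theorem, it suffices to exclude $q=5r$ pairwise incomparable elements $i_1,\dots,i_q$.

Suppose they exist. For $j\ne j'$ choose $A_{jj'}\in\mathcal A$ containing $i_j$ but not $i_{j'}$, and put $D_j=\bigcap_{j'\ne j}A_{jj'}$. Admissible sets are closed under union and intersection. For such sets, submodularity gives
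$$\delta(A\cap A')-\mu\le(\delta(A)-\mu)+(\delta(A')-\mu).$$
Thus $\delta(D_j)\le\mu+(q-1)\eta$.

In the notation of Lemma 4, the sets $\Lambda_t$ are admissible. Each $Z_j$ contains $i_j$ and no revealed element, so $\delta(Z_j)\ge\lambda$ by Lemma 3. Therefore
$$q\lambda+(q-2)\mu\le q\mu+q(q-1)\eta.$$
This gives $5B\le2\mu+q^2\eta<4B+B$, a contradiction. □

The following lemma shows that the cost of a labelling can be certified by fixing few vertices. Its use of a minimal set follows (Beideman et al., 2022).

**Lemma 6.** *Let $\sigma$ be a labelling of cost at least $B$, and suppose that $A=\{(v,\sigma(v))\mid v\in V\}$ has $\delta(A)\le3B$. There is a set $U$ of at most $10r$ vertices such that $f\ge B$ at every point of $R$ with $x_{v\sigma(v)}=1$ for all $v\in V_0\cup U$.*

*Proof.* Choose numbers $0\le\alpha_v\le a_{v\sigma(v)}$ and $0\le\alpha_{uv}\le b_{u\sigma(u)v\sigma(v)}$, one for each vertex and each unordered pair, with total $B$. Define
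$$\rho_v=\alpha_v+\sum_{u\ne v}\alpha_{uv}+\sum_{u:\ \sigma\text{ breaks }\{u,v\}}c_{uv},$$
and write $\rho(D)=\sum_{v\in D}\rho_v$. A broken pair contributes $2c_{uv}$ to $\delta(A)$, so $\rho(V)\le2B+\delta(A)\le5B$.

Let $U\subseteq V\setminus V_0$ be inclusion-minimal such that
$$c(D)\ge\rho(D)\qquad\forall D\subseteq V\setminus(V_0\cup U). \tag{9}$$
Such a set exists, since $U=V\setminus V_0$ satisfies (9). By minimality, each $u\in U$ has a set $D_u$ with $D_u\cap(V_0\cup U)=\{u\}$ and $c(D_u)<\rho(D_u)$.

Apply Lemma 4 to these sets. Each $Z_u$ contains $u$ and avoids $V_0$. For $t\ge3$, the set $\Lambda_t$ avoids $V_0\cup U$. Since $\sum_u\rho(D_u)=\sum_{t\ge1}\rho(\Lambda_t)$, Lemma 3 and (9) give
$$\lambda|U|\le\sum_{u\in U}\rho(D_u)-\sum_{t\ge3}\rho(\Lambda_t)=\rho(\Lambda_1)+\rho(\Lambda_2)\le10B.$$
Hence $|U|\le10r$.

Take a point as in the statement and put $\epsilon_v=1-x_{v\sigma(v)}$. Integrating (9) over the level sets of $\epsilon$ yields
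$$\sum_{\{u,v\}}c_{uv}|\epsilon_u-\epsilon_v|\ge\sum_v\rho_v\epsilon_v.$$
For broken pairs use $|\epsilon_u-\epsilon_v|\le\epsilon_u+\epsilon_v$. For unbroken pairs use $|\epsilon_u-\epsilon_v|\le\omega_{uv}$, which holds by (7). The terms $c_{uv}(\epsilon_u+\epsilon_v)$ of broken pairs cancel, leaving
$$\sum_{\text{unbroken}}c_{uv}\omega_{uv}\ge\sum_v\alpha_v\epsilon_v+\sum_{\{u,v\}}\alpha_{uv}(\epsilon_u+\epsilon_v). \tag{10}$$
For an unbroken pair, the variable $w_{u\sigma(u)v\sigma(v)}$ does not occur in $\omega_{uv}$. So (2) gives
$$f\ge\sum_v\alpha_v(1-\epsilon_v)+\sum_{\{u,v\}}\alpha_{uv}(1-\epsilon_u-\epsilon_v)+\sum_{\text{unbroken}}c_{uv}\omega_{uv}.$$
By (10), the right-hand side is at least $B$. □

*Proof of Theorem 1.* Consider a consistent play. The prover has *won* once $f\ge B$ holds on the face given by the revealed values. Later moves only shrink this face. She plays arbitrarily in moves that she does not need.

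If $\mu\ge2B$ at the start of a round, she has won. Otherwise she forms the family $\mathcal A$ of Lemma 5 and applies Lemma 2 to its chains. Afterwards at most one $A\in\mathcal A$ is still admissible. If there is one, she proceeds as follows.

(a) Suppose that $A$ does not contain exactly one element of $\{v\}\times[k]$, for some $v$. She asks for the label of $v$, which makes $A$ inadmissible.

(b) Suppose that $A$ is a labelling at which $\varphi$ is false. In the walk she selects subformulas false at $A$. Both children of a false disjunction are false, so the walk ends at a literal false at $A$. This makes $A$ inadmissible.

(c) Suppose that $A$ is a feasible labelling. Its cost is at least $v(P)\ge B$, and $\delta(A)<2B+\eta\le3B$. She asks for the labels of the set $U$ of Lemma 6. Either $A$ becomes inadmissible or she has won.

Thus in each round she wins or makes all of $\mathcal A$ inadmissible. In the second case $\mu$ increases by at least $\eta$. Since $50r^2\eta=2B$, she has won by the end of the last round. Lemma 1 now gives (4). □

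## 4 Lower bounds

In this section $k=2$ and there are no side constraints. We write $z_v=x_{v1}$, and call $z_v$ and $1-z_v$ literals.

We use the following form of the factorization theorem (Yannakakis, 1991). If a polyhedron has a formulation with $M$ inequalities, then any matrix of slacks of its valid inequalities at its points has non-negative rank at most $M+1$.

All our instances have the same shape. Partition $V$ into $t$ paths, path $p$ having vertices $(p,0),\dots,(p,m_p)$. Put
$$G_0(z)=\sum_{p=1}^t\Big((1-z_{p0})+z_{pm_p}+\sum_{i=1}^{m_p}(z_{p,i-1}-z_{pi})^2-1\Big).$$
This function is non-negative on binary vectors. It vanishes on the *step vectors*, which are given by integers $0\le\tau_p<m_p$ and have $z_{pi}=1$ exactly when $i\le\tau_p$.

Let $\psi$ be a multilinear quadratic polynomial that is non-negative on binary vectors. Let $\|\psi\|$ be the sum of the absolute values of its non-constant coefficients. Rewrite its negative terms using $-z=(1-z)-1$ and $-zz'=(1-zz')-1$, and note that $1-zz'$ is a sum of three products of literals. Since $\psi(0)\ge0$, we obtain a non-negative objective $f$ and a constant $\gamma$ with
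$$G_0+\psi=f-\gamma,\qquad\gamma\le t+\|\psi\|,\qquad v(P)\ge\gamma,\qquad\kappa_r(f)\ge r-t. \tag{11}$$
The last inequality holds because every path edge has coupling weight at least 1.

### 4.1 Dependence on $r$

**Theorem 2.** *For $3\le r\le\sqrt n$, every polytope which contains the feasible points and satisfies (4) for all non-negative objectives needs formulations of size $n^{\Omega(r)}$.*

*Proof.* Put $t=\lfloor(r-1)/2\rfloor$ and $\ell=\lfloor\log(n/(2t))\rfloor$. Choose paths with $m_p\ge2^\ell$. The binary digits of $\tau_1,\dots,\tau_t<2^\ell$ encode an arbitrary subset $X$ of $[t\ell]$. On step vectors, $z_{pi}-z_{p,i+1}$ is the indicator of $\tau_p=i$. So for each $X'\subseteq[t\ell]$ there is a linear form $Y_{X'}(z)$ equal to $|X\cap X'|$ on these vectors.

Take $\psi=\varepsilon(Y_{X'}-1)^2$, reduced by $z_v^2=z_v$, with $\varepsilon>0$ so small that $\|\psi\|\le1$ for all $X'$. In (11) we have $\gamma\le t+1\le r-t$. By (4), $f\ge\gamma$ is valid on the polytope. Its slacks at the step vectors are $\varepsilon(|X\cap X'|-1)^2$. This matrix has non-negative rank at least $1.5^{t\ell}$ (Kaibel and Weltge, 2015), which is $n^{\Omega(r)}$. □

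### 4.2 Comparison with the RLT

For a non-negative function $G$ on binary vectors, let $\deg_+G$ be the least $d$ such that $G$ is a non-negative combination of products of at most $d$ literals. The RLT relaxation of degree $d$ linearizes all these products and requires them to be non-negative. For $d=2$ it is $R$. By LP duality, it is exact for $f$ if and only if $d\ge\deg_+(f-v(P))$.

Take $t=5$ and $m_p=m$, with $m\ge10$ even. Define
$$Y=\sum_{p=1}^5\sum_{i=1}^m(-1)^{i+1}z_{pi},\qquad G=G_0+m^{-2}(Y-2)(Y-3).$$
The added term is non-negative because $Y$ is an integer, and its norm is at most $25+25/m$. On step vectors, $Y$ is the number of odd $\tau_p$, so $\min G=0$. By (11), $G=f_m-v(P)$ for a non-negative objective $f_m$ with
$$v(P)\le33\le\kappa_{40}(f_m). \tag{12}$$

**Lemma 7.** *If $0\le\varepsilon\le m^{-10}$, then $\deg_+(G+\varepsilon)\ge\log(m/17)$.*

*Proof.* Write $G+\varepsilon$ as a non-negative combination of non-zero products of at most $d$ literals. Its mean over all binary vectors is
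$$5m/2+(5m/4+6)/m^2+\varepsilon\le3m.$$
Each product has mean at least $2^{-d}$, so the coefficients sum to at most $3m2^d$.

On step vectors, a product is the indicator of a possibly empty box of values $(\tau_1,\dots,\tau_5)$. Call it *thick* if the box is non-empty and two of its sides have at least two elements. The other boxes contain at most $m$ points.

On a thick box, $Y$ takes three consecutive values in $\{0,\dots,5\}$. One of them is 2 or 3, so the box contains a zero of $G$. The coefficients of the boxes through any one zero sum to $\varepsilon$. Hence the thick products have total coefficient at most $m^5\varepsilon$.

Now sum over all $m^5$ step vectors. We have $G=6/m^2$ at the $(m/2)^5$ vectors with every $\tau_p$ even. Therefore
$$\frac{3m^3}{16}\le m\cdot3m2^d+m^{10}\varepsilon,$$
which gives $2^d\ge m/17$. □

Taking $\varepsilon=0$ and $n=5(m+1)$, we obtain the following.

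**Theorem 3.** *For infinitely many $n$ there is a non-negative objective with $v(P)\le\kappa_{40}(f)$ for which the RLT relaxation of degree $d$ is exact only if $d\ge\log n-7$.*

On these instances $Q_{40}$ is exact and has polynomial size, whereas an exact level of the RLT has size $n^{\Omega(\log n)}$.

### 4.3 Inactive variables

Call a vertex *active* if some coefficient of $f$ involving it is non-zero. When at least $r$ vertices are active, let $\kappa'_r(f)$ be the weight of a minimum $r$-cut of the coupling graph restricted to them.

**Theorem 4.** *Fix $r\ge40$. Consider the polytopes which contain the feasible points and satisfy $f\ge\min\{v(P),\kappa'_r(f)\}$ for every non-negative objective with at least $r$ active vertices. The smallest size of a formulation of such a polytope is $n^{\Theta(\log n)}$.*

The lower bound uses the following lifting theorem of (Kothari et al., 2017). There are constants $c_0,C_0>0$ such that, for $\ell\ge C_0\log M$, some function $\chi:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$ has this property. For every $F:\{0,1\}^M\to\mathbb R_+$ of mean 1, the matrix with entries
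$$F\big(\chi(\alpha_1,\beta_1),\dots,\chi(\alpha_M,\beta_M)\big),\qquad\alpha,\beta\in(\{0,1\}^\ell)^M, \tag{13}$$
has non-negative rank at least $2^{c_0\ell(\deg_+(F+1/M)-C_0\deg F)}$.

*Proof of Theorem 4.* For the upper bound, take the protocol consisting of $O(r^3\log n)$ label questions. Its tree has $n^{O(r^3\log n)}$ nodes. The prover follows the strategy of Section 3.4 on the active vertices, where case (b) does not arise. In place of Lemma 2 she uses bisection on each chain, with an imagined value 1 before its start and 0 after its end. With $O(\log n)$ questions per chain she finds adjacent values 1, 0. These leave at most one initial set, so the rest of the argument applies.

For the lower bound, put $M=3m^{11}$ and $\ell=\lceil C_0\log M\rceil$. Let $F$ be $G$ divided by its mean, regarded as a function of $M$ variables of which only the first $5(m+1)$ matter. The mean of $G$ is at most $3m$, so Lemma 7 gives $\deg_+(F+1/M)\ge\log(m/17)$. Also $\deg F=2$. Thus (13) has non-negative rank $2^{\Omega(\log^2m)}$.

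Choose an even $m=n^{\Omega(1)}$ with $M2^\ell\le n$, and identify $[M]\times\{0,1\}^\ell$ with a subset of $V$. To $\alpha$ associate the binary vector with value $\chi(\alpha_i,\zeta)$ at the vertex $(i,\zeta)$, and 0 at the remaining vertices. To $\beta$ associate the copy of $f_m$ placed on the vertices $(i,\beta_i)$, $i\le5(m+1)$.

For large $n$ this copy has at least $r$ active vertices. By (12), it satisfies $v(P)\le\kappa'_{40}\le\kappa'_r$. So the inequality $f\ge v(P)$ is valid on the polytope. The resulting slacks form a positive multiple of (13), and the factorization theorem gives size $n^{\Omega(\log n)}$. □

## 5 Applications

### 5.1 Quadratic optimization with coefficients of either sign

Consider the problem
$$v^*=\min\Big\{\sum_{\{u,v\}}\theta_{uv}\sigma_u\sigma_v\ \Big|\ \sigma\in\{-1,1\}^V,\ \varphi(\sigma)\text{ is true}\Big\}, \tag{14}$$
with real coefficients $\theta_{uv}$. Linear terms can be included through an extra variable that $\varphi$ fixes to 1. Minimizing each term separately gives the bound $-\sum|\theta_{uv}|$. Let $\lambda(\theta)$ be the edge connectivity of the graph on $V$ with weights $|\theta_{uv}|$.

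**Corollary 1.** *For each fixed $r\ge2$, each $n\ge r$ and each $\varphi$, there is a linearization of (14), of size polynomial in $n$ and $s$ and independent of $\theta$, whose continuous relaxation is exact whenever*
$$v^*+\sum_{\{u,v\}}|\theta_{uv}|\le r\,\lambda(\theta).$$

*Proof.* The term $|\theta_{uv}|+\theta_{uv}\sigma_u\sigma_v$ is zero for one value of $\sigma_u\sigma_v$ and $2|\theta_{uv}|$ for the other. The sum of these terms is a non-negative objective with $k=2$ and $c_{uv}=2|\theta_{uv}|$. By (3), $\kappa_r(f)\ge r\lambda(\theta)$. Apply Theorem 1. □

For example, for each fixed $\alpha$, one LP of polynomial size gives the maximum cut value of every non-negatively weighted graph on $V$ in which a maximum cut misses weight at most $\alpha$ times the edge connectivity.

### 5.2 Graph partitioning with side constraints

Given edge weights $c_{uv}\ge0$, graph partitioning has $a=0$, $b_{uhvl}=c_{uv}$ for $h\ne l$, and $b_{uhvh}=0$. The coupling graph is the input graph. The balance constraints used in the experiments of (Liberti, 2007), and more generally vertex capacities of polynomial encoding length, have formulas of polynomial size.

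**Corollary 2.** *Fix $r\ge2$. For $n\ge r$, any number $k\le n$ of clusters and any side constraints with a formula of polynomial size, graph partitioning has a linearization of polynomial size whose relaxation is exact on:*

*(a) every weighted graph whose optimal value is at most $r/2$ times its edge connectivity;*

*(b) every connected unweighted graph whose optimal partition cuts fewer than $r$ edges.*

*Proof.* Apply Theorem 1. For (a), use (3). For (b), note that a partition of a connected graph into $r$ parts cuts at least $r-1$ edges. □

### 5.3 Task allocation with communication costs

Suppose that $n$ tasks are assigned to $k$ processors, each of which must receive at least $p\ge1$ tasks. Tasks $u$ and $v$ exchange a volume $\theta_{uv}\ge0$ of data. Placing them on processors $h$ and $l$ costs $\theta_{uv}d_{hl}$, where $d_{hh}=0$ and $1\le d_{hl}=d_{lh}\le\Gamma$ for $h\ne l$. Here the hypothesis of Theorem 1 holds for all volumes.

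**Corollary 3.** *For fixed $k$, $p$ and $\Gamma$, this problem has a linearization of polynomial size whose relaxation is exact for all such $\theta$ and $d$.*

*Proof.* Put $r=\lceil2\Gamma kp\rceil$. If $n<r$, there are boundedly many assignments and we take their convex hull. Otherwise take a minimum $r$-cut of the coupling graph, whose weights satisfy $c_{uv}\ge\theta_{uv}$.

Its $(k-1)p$ parts with the lightest boundaries have total boundary weight at most $2(k-1)p\,\kappa_r(f)/r$. Give $p$ of these parts to each of the first $k-1$ processors. Give the remaining parts, of which there are at least $p$, to the last processor. This assignment is feasible and costs at most $2\Gamma(k-1)p\,\kappa_r(f)/r\le\kappa_r(f)$. Theorem 1 applies. □

The first graph partitioning model of (Liberti, 2007) is the case $p=\Gamma=1$.

## 6 Conclusion

For BQPs with disjoint assignment constraints and side constraints of polynomial formula size, the compact linearization can be strengthened, at polynomial cost, to be exact for every non-negative objective whose optimal value is within a fixed multiple of the connectivity of its coupling graph. The lower bounds show that the size cannot stay polynomial when the parameter $r$ grows, that a fixed level of the RLT cannot replace the construction, and that inactive variables cannot be ignored.

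The exponents are far too large for direct computational use. For $k=2$ without side constraints, the best exponent lies between $\Omega(r)$ and $O(r^3\log r)$, and we have not determined it.
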